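# Separating Hypothesis-Size Memory from Iterative Learning for Automatic Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An *automatic learner* infers a formal language in the limit while a finite automaton governs each update of its memory. Two limitations tie this memory to the learner's current guess. An *iterative* learner remembers only its last hypothesis, whereas a learner with *hypothesis-size memory* may remember any word of about the same length. For computable learners the two are equally powerful. Jain, Luo and Stephan asked whether this also holds for automatic learners.

We show that it does not. We give an automatic family of finite languages which has an automatic learner whose memory is bounded by both the length of its hypothesis and the length of the data. However, every automatic learner for this family changes its memory infinitely often on some text, whatever hypothesis space and amount of memory it uses. In particular, none is iterative. The separation holds over every alphabet with at least two letters, while over one letter the two criteria coincide.

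## 1. Introduction

In *language learning in the limit*, due to Gold (1967), a learner reads a *text*, that is, an infinite list of the words of an unknown language in arbitrary order and with arbitrary repetitions. After each datum it names a hypothesis. It *explanatorily* learns a class of languages ($\mathbf{Ex}$) if, on each text of each member, its hypotheses stabilize on a correct one.

Gold's learners may look at all past data, and many models take this ability away. The best known is *iterative* learning (Wiehagen, 1976; Wexler and Culicover, 1980), where the next hypothesis depends only on the previous hypothesis and the current datum. A successful iterative learner eventually stops changing its memory. One may relax this and ask only that the memory take finitely many values on each text. For computable learners, this gains nothing (Carlucci et al., 2007; Kötzing and Seidel, 2021): a simulator can record the memory contents visited so far and skip the data which lead back to one of them.

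This simulation has to process a growing record before it can dismiss a datum. Jain, Luo and Stephan (2012) introduced learners which lack the time to do so. The update function of an *automatic learner* is recognized by a finite automaton, and its targets and hypotheses come from *automatic families* of regular languages. Case et al. (2013) showed that these updates are exactly those computable in linear time on one tape, with input and output starting at the same cell.

Jain et al. (2012) consider automatic learners which are iterative ($\mathbf{It}$), have memory bounded by the length of the hypothesis ($\mathbf{Index}$), or have memory bounded by the length of the longest datum ($\mathbf{Word}$). They show that word-size memory can achieve more than hypothesis-size memory. They leave open whether every class with an automatic learner with hypothesis-size memory also has an automatic iterative learner. We answer this question for every alphabet, see Figure 1.

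| Learners | Iterative learning, compared with hypothesis-size memory |
|---|---|
| computable | equally powerful (Carlucci et al., 2007; Kötzing and Seidel, 2021) |
| automatic, one letter | equally powerful (Theorem 8) |
| automatic, at least two letters | strictly weaker (Corollary 7) |

*Figure 1: The cost of requiring a bounded memory to converge.*

In Section 3.1 we learn a family of graphs in which one exceptional edge may or may not be present. The learner does not recognize this edge on arrival. It notices it later, by comparing counters which it resets again and again. Detecting an edge through an imbalance of degrees is familiar from linear graph sketches (Ahn, Guha and McGregor, 2012).

In Sections 3.2 and 3.3 we show that such perpetual activity is unavoidable. An automatic learner cannot keep track of the order in which the endpoints of edges arrive, so edges can be shown to it unnoticed. The basic tool is the crossing-sequence method of Hennie (1965), which Case et al. (2013) apply to automatic functions. The main difficulty is that a learner need only converge on a *complete* text. We therefore have to hide a prescribed set of edges without ever leaving the target language. Theorem 5, a Ramsey-type statement about long words, makes this possible.

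Section 3.4 treats unary alphabets, and Section 4 concludes.

## 2. Automatic Learning in the Limit

This section fixes the model, which is that of Jain et al. (2012), and provides one tool for building automatic learners and one for defeating them.

### 2.1 Preliminaries

We write $[k]=\{1,\dots,k\}$. The *convolution* $\mathrm{conv}(x_1,\dots,x_j)$ writes the words $x_1,\dots,x_j$ on parallel *tracks*, padding the shorter ones on the right with blanks. We call the positions of a word its *cells*. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. Relations which are first-order definable from automatic ones are automatic (Khoussainov and Nerode, 1995). A family $(L_d)_{d\in J}$ is *automatic* if $J$ is regular and the relation $x\in L_d$ is automatic. A *hypothesis space* for a class is an automatic family containing it.

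A *text* of $L$ is an infinite sequence over $L\cup\{\#\}$ in which each element of $L$ occurs. The symbol $\#$ is a pause. A *learner* starts with a fixed memory and hypothesis. In each *cycle*, it maps its memory, a word over a finite alphabet $\Gamma$, and the next entry of the text to a new memory and a new hypothesis. It is *automatic* if this map is. We may take the map to be total, as its domain is regular. Some formulations let a learner abstain from a hypothesis. It can store and repeat its last hypothesis instead.

The learner *learns* $L$ if, on every text of $L$, its hypotheses converge to an index of $L$. We consider the following limitations, where $c$ is a constant.

- $\mathbf{Word}$: the memory is at most $c$ letters longer than the longest datum so far.
- $\mathbf{Index}$: the memory is at most $c$ letters longer than the current hypothesis.
- $\mathbf{It}$: the memory is the current hypothesis.

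By $[\mathbf{AutoWordEx}]$, $[\mathbf{AutoIndexEx}]$ and $[\mathbf{AutoItEx}]$ we denote the collections of automatic families which an automatic learner with the respective limitation learns in some hypothesis space. Clearly, $[\mathbf{AutoItEx}]\subseteq[\mathbf{AutoIndexEx}]$.

A learner *settles* on a text if its memory is eventually constant. An iterative learner settles on all texts of the languages it learns. Conversely, an automatic learner which learns a class and settles on all its texts can be made iterative. To do so, use $\mathrm{conv}(d,\mu)$, for every memory $\mu$, as a new index of $L_d$.

### 2.2 Tools for Automatic Learners

An automatic learner can run a multi-head Turing machine on extra tracks of its memory, one step per cycle. We call such a computation a *job*. A head may also jump to the next or previous marked cell in one step, since this operation is automatic. Work space $O(n)$ fits into $n$ cells after enlarging $\Gamma$. While a job runs, the learner may perform further automatic operations in every cycle, such as copying or clearing a whole track.

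For lower bounds, let $f$ be the memory update of an automatic learner. We write $f(\mu,\xi)$ for the memory reached from $\mu$ on a sequence $\xi$ of data. Fix a deterministic automaton with $q$ states accepting exactly the words $\mathrm{conv}(\mu,x,f(\mu,x))$, and let $Q=q^2$.

Consider data of a fixed length $n$, an interval $I\subseteq[n]$ and a starting memory $\mu$. The *trace* of $\xi$ lists, for each cycle, the two states of the automaton immediately before and after it reads the cells in $I$. Two sequences $\xi,\xi'$ of equal length are *$(\mu,I)$-equivalent* if they have the same trace and the blank-padded memories $f(\mu,\xi)$ and $f(\mu,\xi')$ agree on $I$.

For padded words $x,x'$, let $x\triangleleft x'$ agree with $x$ on $I$ and with $x'$ elsewhere. We apply this operation to sequences entry by entry.

**Lemma 1.** *Sequences of length $t$ have at most $Q^t$ traces and fall into at most $(|\Gamma|+1)^{|I|}Q^t$ classes of $(\mu,I)$-equivalence. If $\xi$ and $\xi'$ are equivalent, then*
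$$f(\mu,\xi\triangleleft\xi')=f(\mu,\xi').$$

**Proof.** The bounds follow from the definitions. Let $\mu_i$ and $\mu_i'$ be the memories after $i$ entries of $\xi$ and $\xi'$. The accepted words $\mathrm{conv}(\mu_{i-1},\xi_i,\mu_i)$ and $\mathrm{conv}(\mu'_{i-1},\xi'_i,\mu'_i)$ have length at least $n$ and give the same states at both ends of $I$. Substituting the $I$-part of the first into the second therefore gives an accepted word. Hence
$$f(\mu_{i-1}\triangleleft\mu'_{i-1},\ \xi_i\triangleleft\xi'_i)=\mu_i\triangleleft\mu'_i.$$
As $\mu\triangleleft\mu=\mu$, induction yields $f(\mu,\xi\triangleleft\xi')=\mu_t\triangleleft\mu'_t$. This equals $\mu'_t$, since $\mu_t$ and $\mu'_t$ agree on $I$. ∎

## 3. Studying Convergence of the Memory

We first define the separating family $\mathcal L$. A *layout* is a word $u\in1\{0,1\}^*$. With $n=|u|$, it divides $[n]$ into *blocks* $B_1,\dots,B_k$, a new block starting at each $1$.

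A datum of layout $u$ is a word of length $n$ with a fixed number of tracks. One track holds $u$, one holds the type of the datum in every cell, and the others hold marks. A block is named by marking its first cell. There are four types, and each parameter has a track of its own.

- An *edge* $e(v,w)$ names two blocks $v,w\in[k]$.
- A *probe* $p(x,y,P)$ marks two cells $x,y$ of a common block, possibly equal, and names a set $P\subseteq[k]$ of blocks.
- A *split key* $z(A,A')$ names two sets $A,A'\subseteq[k]$.
- A *main key* $\kappa$ names blocks $a,b,b'$ with $b\ne b'$. On three further tracks it marks, in every block $B_c$, cells $x_c$, $y_c^0$ and $y_c^1$ with $y_c^0\ne y_c^1$.

For every layout, every split key and main key of that layout, and $\theta\in\{0,1\}$, the family $\mathcal L$ contains the following sets of data of that layout:
$$H_{A,A'}=\{z(A,A')\}\cup\{e(v,w)\mid v\in A\Leftrightarrow w\in A'\},$$
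$$
\begin{aligned}
L_{\kappa,\theta}={}&\{\kappa\}\cup\{\text{all split keys}\}\\
&\cup\{e(v,w)\mid v=a\Leftrightarrow w=b\}\cup\{e(a,b')\mid\theta=1\}\\
&\cup\{p(x,y,P)\mid c\in[k],\ x,y\in B_c,\ P\subseteq[k],\ x=x_c\Rightarrow y=y_c^\theta\}.
\end{aligned}
$$
As index we use the respective key, with $\theta$ on an extra track. It has length $n$. All conditions compare marks in the same cell or the same block, so $\mathcal L$ is an automatic family of finite languages.

The keys reveal everything except the bit $\theta$, but they may arrive last. The bit is recorded twice. The edge $e(a,b')$ can be detected when all blocks are long enough to hold counters. The probes can be read when some block is short.

### 3.1 Learning with Hypothesis-Size Memory

We begin with the learner. Its hypothesis changes only a few times, but its counters may run forever.

**Theorem 2.** *In every hypothesis space for $\mathcal L$, there is an automatic learner for $\mathcal L$ which obeys both $\mathbf{Word}$ and $\mathbf{Index}$.*

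**Proof.** We first use the indices given above. The memory is empty until the first datum arrives, and from then on it has length $n$. The learner stores the layout and treats words which are not data of this layout as pauses. It also stores the first split key and the first main key it sees, and a bit $\hat\theta$, initially $0$.

If a main key $\kappa$ is stored, it conjectures $L_{\kappa,\hat\theta}$. Otherwise it conjectures the language $H_{A,A'}$ of the stored split key, or $H_{\emptyset,\emptyset}$ if there is none. Both memory bounds hold, and every $H_{A,A'}$ is learned. It remains to make $\hat\theta$ converge to $\theta$ on texts of $L_{\kappa,\theta}$.

Let $s=\lceil\sqrt k\,\rceil$. Each job below inspects at most the first $s$ cells of each block, jumps between blocks, and does a polynomial-time computation on what it has read. So there is a fixed polynomial $\pi$ such that each job occupies at most $\pi(k)$ cycles, including the one in which it starts. Choose $k_0$ such that, for all $k>k_0$,
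$$\pi(k)<2^s\qquad\text{and}\qquad(s+1)\,\pi(k)<2^k.\tag{1}$$

If $k\le k_0$, which is a regular condition, the learner records the set of edges seen. This is a constant amount of information. It sets $\hat\theta=1$ once $\kappa$ is stored and $e(a,b')$ is recorded.

Now let $k>k_0$. Each block $B_v$ holds two binary counters $\mathrm{out}_v$ and $\mathrm{in}_v$ modulo $2^{|B_v|}$, least significant bit first. From the first datum on, each edge $e(v,w)$ increments $\mathrm{out}_v$ and $\mathrm{in}_w$. This is an automatic operation. The first datum also starts a job which, in space $O(k)$, computes $s$ and looks for the first block of length less than $s$. Its outcome determines how the learner continues.

*1. Case: All blocks have length at least $s$.* Whenever a job ends, the learner copies all counters to spare tracks, resets them, and starts a new job in the next cycle. This divides the text, from the first datum on, into *periods* of at most $\pi(k)$ cycles. By (1), no counter overflows, and each value fits into $s$ bits.

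The jobs maintain an equivalence relation on the $2k$ counters. Two counters are equivalent if they had equal values at the end of every period processed so far. Each job refines this relation using the copied values. Then, if a main key is stored, it sets $\hat\theta=1$ exactly if $\mathrm{out}_a$ and $\mathrm{in}_b$ are inequivalent. We store the relation by giving each counter the least member of its class. The space needed is $O(k(s+\log k))$, which is $O(n)$ because $n\ge ks$.

Every edge $e(v,w)$ of $L_{\kappa,\theta}$ other than $e(a,b')$ satisfies $v=a\Leftrightarrow w=b$. So, at the end of each period, $\mathrm{out}_a-\mathrm{in}_b$ is the number of occurrences of $e(a,b')$ in that period. Thus the two counters become inequivalent if and only if $\theta=1$.

*2. Case: The first job finds a block $B_c$ with $|B_c|<s$.* The learner keeps a table of pairs from $B_c\times B_c$, which takes $O(k)$ bits, and it flags the cells of $B_c$ it has dealt with. In a cycle in which no job is running, it does the following.

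- If a main key is stored and has not yet caused a job, it starts a job.
- Otherwise, if the datum is a probe $p(x,y,P)$ with $x\in B_c$ unflagged, it flags $x$, copies the probe to a spare track, and starts a job which enters $(x,y)$ into the table.

Each of these jobs finishes by checking for a main key. If one is stored, it sets $\hat\theta=1$ exactly if $(x_c,y_c^1)$ is in the table.

Altogether there are at most $s+1$ jobs. By (1), they occupy fewer than $2^k$ cycles. The text contains the $2^k$ distinct probes $p(x_c,y_c^\theta,P)$, so one of them arrives in an unoccupied cycle. The cell $x_c$ must already be flagged then, since otherwise a job would start. The language has no other probes with first parameter $x_c$, so the only table entry for $x_c$ is $(x_c,y_c^\theta)$. Once the job for this entry and the job for the main key have both ended, $\hat\theta=\theta$ holds forever.

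Finally, consider any other hypothesis space. The map sending our index to the length-lexicographically least equivalent index there is first-order definable, hence automatic. By the pumping lemma, an index of a finite language with a word of length $n$ has length at least $n-O(1)$. So both memory bounds survive the translation. ∎

### 3.2 Exchanging Letters in Long Words

For the lower bound, we will splice two equivalent sequences of edges. The result contains new edges, and all of them must belong to one language $H_{A,A'}$. This motivates the following notion.

Let $\sigma,\sigma'$ be words of equal length whose letters are natural numbers. A set $A$ is *closed* for $(\sigma,\sigma')$ if $\sigma_i\in A\Leftrightarrow\sigma'_i\in A$ for all $i$. Two distinct elements of $A$ are *consecutive in $A$* if no element of $A$ lies strictly between them.

A *chain* on $[r]$ is a sequence $\mathcal P_0,\dots,\mathcal P_J$ of partitions of $[r]$, where $\mathcal P_0=\{[r]\}$ and each partition refines the previous one. Two numbers are *adjacent at level $j$* if they are consecutive in a part of $\mathcal P_j$. We first find a chain whose adjacent pairs no large set can avoid.

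**Lemma 3.** *For every integer $Q\ge1$, there are $r$ and a chain on $[r]$ such that every subset of $[r]$ of size at least $r/Q$ contains two numbers adjacent at some level.*

**Proof.** Let $d=4Q$, choose $J$ with $(1-2^{-d})^{J/(2Qd)}<1/2$, and let $r=4Q\cdot2^J$. Give each element of $[r]$ a string of $J$ independent fair bits, and let $\mathcal P_j$ group the elements by their first $j$ bits.

Fix a set $S$ with $|S|\ge r/Q$ and a level $j<J$, and condition on the first $j$ bits of all elements. Cut each part of $\mathcal P_j$, in increasing order, into runs of $d$ elements, the last one possibly shorter. There are at most $r/d+2^J=r/(2Q)$ runs. Hence at least $r/(2Q)$ elements of $S$ lie in runs containing two or more elements of $S$, and there are at least $r/(2Qd)$ such runs.

In each such run, pick two elements of $S$. With probability at least $2^{-d}$, their next bit is $0$ while that of all other elements of the run is $1$. They are then adjacent at level $j+1$. These events are independent for different runs.

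Multiplying over the levels, the probability that $S$ contains no adjacent pair is at most
$$(1-2^{-d})^{Jr/(2Qd)}<2^{-r}.$$
A union bound over all $S$ finishes the proof. ∎

Next, we use this chain to find a useful pair in any large set of words.

**Lemma 4.** *Let $Q$ and $r$ be as in Lemma 3, and let $K\ge1$. For all sufficiently large $t$, every $C\subseteq[r]^t$ with $|C|\ge r^t/(KQ^t)$ contains words $\sigma,\sigma'$ with a closed set $A\subseteq[r]$ and a position $i$ such that $\sigma_i$ and $\sigma'_i$ are consecutive in $A$.*

**Proof.** Suppose $C$ contains no such words. Take the chain from Lemma 3 and let $\mathcal P_{J+1}$ be the partition into singletons. For $S\subseteq[r]$, let $\alpha_j(S)$ be the largest size of a subset of $S$ with no pair adjacent at a level $\ge j$. Such pairs lie within parts of $\mathcal P_j$, so
$$\alpha_j(S)=\sum_{R\in\mathcal P_j}\alpha_j(S\cap R).\tag{2}$$

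For nonempty $D\subseteq C$, let $D_i=\{\sigma_i\mid\sigma\in D\}$. Call $D$ *$j$-aligned* if each $D_i$ lies within one part of $\mathcal P_j$. We show by downward induction on $j$ that every $j$-aligned $D$ satisfies
$$|D|\le\prod_{i=1}^t\alpha_j(D_i).\tag{3}$$

For $j=J+1$, both sides are $1$. Let $j\le J$, and split $D$ according to the parts $R_1,\dots,R_t\in\mathcal P_{j+1}$ in which the letters of a word lie. The nonempty pieces are $(j+1)$-aligned. By induction, monotonicity of $\alpha_{j+1}$ and (2),
$$|D|\le\sum_{R_1,\dots,R_t}\ \prod_{i=1}^t\alpha_{j+1}(D_i\cap R_i)=\prod_{i=1}^t\alpha_{j+1}(D_i).$$
Since $D$ is $j$-aligned, each part of $\mathcal P_j$ is closed for any two words of $D$. By our assumption, no $D_i$ contains a pair adjacent at level $j$. So $\alpha_{j+1}(D_i)=\alpha_j(D_i)$, which proves (3).

The set $C$ is $0$-aligned, so $|C|\le\alpha_0([r])^t$. By Lemma 3, $\alpha_0([r])<r/Q$. For large $t$, this contradicts the size of $C$. ∎

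Now let $\sim$ be an equivalence relation on $[N]^*$ which relates only words of equal length. Two elements $v,w$ of a set $A\subseteq[N]$ are *exchangeable in $A$* if there are $\sigma\sim\sigma'$ for which $A$ is closed and $(\sigma_i,\sigma_i')=(v,w)$ for some $i$. This is symmetric in $v$ and $w$.

In the next theorem it is essential that $N$ does not depend on $K$. Later, $K$ will count contents of the learner's memory.

**Theorem 5.** *For every integer $Q\ge1$, there is $N$ with the following property. Let $K\ge1$, and let $\sim$ have at most $KQ^t$ classes on $[N]^t$ for every $t$. Then there are $A_0\subseteq A\subseteq[N]$ with $|A_0|=Q+1$ such that each element of $A_0$ is exchangeable in $A$ with every other element of $A$.*

**Proof.** Take $r$ from Lemma 3 and let $M=4r+Q+1$. By Ramsey's theorem (Ramsey, 1930), there is $N$ such that, whenever the $M$-element subsets of $[N]$ are coloured with $2^{M^2}$ colours, some $S\subseteq[N]$ of size $(r+1)(M+1)$ has all its $M$-element subsets coloured alike.

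Colour $A=\{a_1<\dots<a_M\}$ by the set of pairs $i<j$ for which $a_i$ and $a_j$ are not exchangeable in $A$. Let $S$ be as above and let $W$ be its colour. We claim that no pair in $W$ involves one of the *middle ranks* $2r+1,\dots,2r+Q+1$. Then any $M$-element set $A\subseteq S$ works, with $A_0$ its elements of middle rank.

Suppose $(i,j)\in W$ involves a middle rank. Consider the numbers of ranks below, between and above the pair,
$$(\lambda_1,\lambda_2,\lambda_3)=(i-1,\ j-i-1,\ M-j).$$
If $i$ is a middle rank, then $\lambda_1\ge2r$ and $\lambda_2+\lambda_3\ge2r-1$. If $j$ is, then $\lambda_3\ge2r$ and $\lambda_1+\lambda_2\ge2r-1$. Either way, at least two of the three numbers are at least $r$.

Choose $Y\subseteq S$ of size $r$ such that at least $M$ elements of $S\setminus Y$ lie below $Y$, above $Y$, and between any two elements of $Y$. Some class of $\sim$ contains at least $r^t/(KQ^t)$ words of $Y^t$. Identifying $Y$ with $[r]$ in increasing order, we obtain words $\sigma\sim\sigma'$ over $Y$ from Lemma 4. We now choose a closed set $E\subseteq Y$ and elements $v<w$ of $E$ which are the two letters of $\sigma$ and $\sigma'$ at some position.

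*1. Case: $\lambda_1,\lambda_3\ge r$.* Take the closed set and the consecutive pair given by Lemma 4.

*2. Case: $\lambda_1,\lambda_2\ge r$.* Let $E$ consist of all letters of $\sigma$ and $\sigma'$ at positions where the two words differ. This set is nonempty and closed. Take such a position at which $w=\max E$ occurs, and let $v$ be the other letter there.

*3. Case: $\lambda_2,\lambda_3\ge r$.* Take $E$ as in the second case, and a differing position at which $v=\min E$ occurs.

Since $|E|\le r$, in each case $E$ has at most $\lambda_1$ elements below $v$, at most $\lambda_2$ between $v$ and $w$, and at most $\lambda_3$ above $w$. By adding elements of $S\setminus Y$, we extend $E$ to an $M$-element set $A\subseteq S$ in which $v$ and $w$ have ranks $i$ and $j$. The added elements occur in neither word, so $A$ is still closed. Thus $v$ and $w$ are exchangeable in $A$, contradicting $(i,j)\in W$. ∎

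### 3.3 Iterative Learning

We now show that no automatic learner for $\mathcal L$ always settles. We build two histories which lead to the same memory. The first presents all of a language $H_{A,A'}$, so the learner has to settle. The second lacks many of its edges and can still be continued to a text of some $L_{\kappa,0}$. Having settled, the learner overlooks the exceptional edge of $L_{\kappa,1}$.

**Theorem 6.** *Every learner for $\mathcal L$ with an automatic memory update fails to settle on some text of a language in $\mathcal L$. In particular, $\mathcal L\notin[\mathbf{AutoItEx}]$.*

**Proof.** Suppose such a learner learns $\mathcal L$ and settles on all these texts. Let $\mu_0$ be its initial memory, and let $f$, $\Gamma$ and $Q$ be as in Section 2.2. Take $N$ from Theorem 5, let $k=2N$, and choose
$$\ell>(|\Gamma|+1)\,Q^{2^k}.\tag{4}$$
We use the layout with $k$ blocks of length $\ell$. Let $I=B_1\cup\dots\cup B_N$ and write $\bar w=w+N$. With respect to $I$, we have, for $v,w\in[N]$,
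$$e(v,\bar v)\triangleleft e(w,\bar w)=e(v,\bar w).\tag{5}$$
For $\sigma\in[N]^*$, let $\Delta(\sigma)$ be the sequence of the edges $e(\sigma_i,\bar\sigma_i)$.

*Choosing the language.* For $\rho\in[N]^*$, let $\mu_\rho=f(\mu_0,\Delta(\rho))$. Write $\sigma\sim_\rho\sigma'$ if $\Delta(\sigma)$ and $\Delta(\sigma')$ are $(\mu_\rho,I)$-equivalent. Let $X(\rho)$ be the finite set of triples $(A,v,w)$ such that $v$ and $w$ are exchangeable in $A$ under $\sim_\rho$.

If $\sigma\sim_{\rho\tau}\sigma'$, then $\tau\sigma\sim_\rho\tau\sigma'$. A common prefix does not affect closedness, so $X(\rho\tau)\subseteq X(\rho)$. Choose $\rho_0$ with $|X(\rho_0)|$ minimal. Then $X(\rho)=X(\rho_0)$ for every extension $\rho$ of $\rho_0$.

By Lemma 1, Theorem 5 applies to $\sim_{\rho_0}$ with $K=(|\Gamma|+1)^{|I|}$. Let $A_0\subseteq A$ be the resulting sets, let $\bar A=\{\bar w\mid w\in A\}$, and put
$$H=H_{A,\bar A},\qquad Z=\{e(v,\bar w)\mid v,w\in A,\ v\ne w,\ \{v,w\}\cap A_0\ne\emptyset\}.$$
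Note that $Z\subseteq H$, and that $H$ contains $e(v,\bar v)$ for all $v\in[N]$.

*Hiding $Z$.* We maintain a sequence $\xi$ over $H$ and an extension $\rho$ of $\rho_0$ with $f(\mu_0,\xi)=\mu_\rho$. Initially, $\rho=\rho_0$ and $\xi=\Delta(\rho_0)$.

Consider an edge $e(v,\bar w)\in Z$. Since $(A,v,w)\in X(\rho_0)=X(\rho)$, there are $\sigma\sim_\rho\sigma'$ for which $A$ is closed and which have the letters $v$ and $w$, respectively, at some position. By (5), the sequence $\Delta(\sigma)\triangleleft\Delta(\sigma')$ contains $e(v,\bar w)$. By closedness, all its edges lie in $H$. Append it to $\xi$, and append $\sigma'$ to $\rho$. By Lemma 1, the equality $f(\mu_0,\xi)=\mu_\rho$ is preserved. We do this for each edge of $Z$ in turn.

*Letting the learner settle.* Extend both $\xi$ and $\Delta(\rho)$ by the same list of $H\setminus Z$, followed by an endless cyclic repetition of the edges $e(v,\bar v)$ with $v\in A_0$. The first sequence is now a text of $H$. On it the memory converges to some $\mu^*$, and
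$$f(\mu^*,e(v,\bar v))=\mu^*\qquad\text{for all }v\in A_0.$$
The second sequence also reaches $\mu^*$, after a finite prefix $\eta$. All entries of $\eta$ lie in $H\setminus Z$.

Since $|A_0|=Q+1$, there are distinct $a,a'\in A_0$ such that the single data $e(a,\bar a)$ and $e(a',\bar a')$ have the same trace from $\mu^*$. Both lead to $\mu^*$, so they are $(\mu^*,I)$-equivalent. Put $b=\bar a$ and $b'=\bar a'$. Lemma 1 and (5) give
$$f(\mu^*,e(a,b'))=\mu^*.\tag{6}$$
Moreover, each edge of $H$ with first parameter $a$ or second parameter $b$ is either $e(a,b)$ or belongs to $Z$. So every edge $e(v,w)$ in $\eta$ satisfies $v=a\Leftrightarrow w=b$. The only other datum which can occur in $\eta$ is a split key.

*Hiding the probes.* Starting with $\nu_0=\mu^*$, we treat the blocks $c=1,\dots,k$ in turn. For a function $g\colon B_c\to B_c$, let $\beta(g)$ list the probes $p(x,g(x),P)$ in a fixed order of the pairs $(x,P)$. This gives $\ell^\ell$ sequences of length $\ell2^k$, which agree entry by entry outside $B_c$.

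By Lemma 1 and (4), they fall into at most
$$(|\Gamma|+1)^\ell\,Q^{\ell2^k}<\ell^\ell$$
classes of $(\nu_{c-1},B_c)$-equivalence. Pick $g_c^0\ne g_c^1$ with equivalent sequences. With respect to $B_c$, we have $\beta(g_c^0)\triangleleft\beta(g_c^1)=\beta(g_c^0)$. By Lemma 1, both sequences therefore lead from $\nu_{c-1}$ to the same memory $\nu_c$. Choose $x_c$ with $g_c^0(x_c)\ne g_c^1(x_c)$, and let $y_c^\theta=g_c^\theta(x_c)$.

These cells, together with $a,b,b'$, define a main key $\kappa$. Let $T$ be a text of $L_{\kappa,0}\cap L_{\kappa,1}$, and consider
$$
\begin{aligned}
T_0&=\eta\ \ \beta(g_1^0)\cdots\beta(g_k^0)\ \ T,\\
T_1&=\eta\ \ e(a,b')\ \ \beta(g_1^1)\cdots\beta(g_k^1)\ \ T.
\end{aligned}
$$
All data in $T_\theta$ belong to $L_{\kappa,\theta}$. The elements of $L_{\kappa,\theta}$ outside the intersection are the probes $p(x_c,y_c^\theta,P)$ and, if $\theta=1$, the edge $e(a,b')$. All of them occur in $T_\theta$, so $T_\theta$ is a text of $L_{\kappa,\theta}$.

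By (6), the learner enters $T$ with memory $\nu_k$ on both texts. From there on it outputs the same hypotheses for two different languages, a contradiction. ∎

Together, the two theorems answer the question of Jain et al. (2012).

**Corollary 7.** *Over every alphabet with at least two letters,*
$$\big([\mathbf{AutoIndexEx}]\cap[\mathbf{AutoWordEx}]\big)\setminus[\mathbf{AutoItEx}]\ne\emptyset.$$

**Proof.** Theorems 2 and 6 give this over the alphabet of $\mathcal L$. Encode its letters by binary strings of a common length $d$. A finite automaton can treat $d$ successive cells as one. So, after stretching memories and indices by the same factor, the encoded family is automatic and Theorem 2 carries over. Conversely, take an automatic iterative learner for the encoded family and group its memory cells $d$ at a time. This yields a settling learner for $\mathcal L$ with an automatic memory update, contradicting Theorem 6. ∎

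### 3.4 Unary Alphabets

Two letters are necessary. Over one letter, a learner can store a set of data as a bit string and compare a new datum with all of them at once. This allows us to carry out the loop-skipping idea from the computable setting (Carlucci et al., 2007; Kötzing and Seidel, 2021) with jobs.

**Theorem 8.** *Over a unary alphabet, $[\mathbf{AutoIndexEx}]=[\mathbf{AutoItEx}]$.*

**Proof.** Let $h$ be an automatic learner with hypothesis-size memory. We may assume that its memory includes its current hypothesis. On each text of a language it learns, the length of its memory is bounded.

Identify words with their lengths, and let $f$ and $q$ be as in Section 2.2. Call $x$ and $x'$ *$\lambda$-similar* if they are equal, or if both are at least $\lambda+q$ and they are congruent modulo $q!$. There are finitely many similarity classes. If $|\mu|,|\mu'|\le\lambda$, then $\mathrm{conv}(\mu,x,\mu')$ repeats one symbol beyond cell $\lambda$. Hence, for $\lambda$-similar $x,x'$,
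$$f(\mu,x)=\mu'\iff f(\mu,x')=\mu'.\tag{7}$$

We construct a settling automatic learner $h'$. It stores a finite set $D$ as a bit string, a simulated memory $\mu$ of $h$, and, in unary, the greatest length $\lambda$ which $\mu$ has had. It works in *phases*, during which every arriving datum is added to $D$. The first phase starts immediately.

A phase copies $D$ to a set $E$ and then runs the following job. It feeds $\#$ and all elements of $E$ to the simulated learner. Next, it explores the memories reachable from $\mu$ by sequences over $E\cup\{\#\}$.

*1. Case: It finds a memory longer than $\lambda$.* It feeds a sequence leading there, and a new phase starts.

*2. Case: All reachable memories have length at most $\lambda$.* They form a finite directed graph. The job feeds a sequence leading into a strongly connected component without outgoing edges. Call a datum *covered* if it is $\lambda$-similar to an element of $E$. This is an automatic condition, as is the condition that all of $D$ is covered. If the latter fails, a new phase starts. Otherwise, $h'$ adopts the hypothesis stored in $\mu$ and *rests*, ignoring pauses and covered data. An uncovered datum is added to $D$ and starts a new phase.

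Every phase ends. Now run $h'$ on a text of a language $L$ learned by $h$. During a rest, let $x$ be a pause or a covered datum. By (7) and the choice of the component, some sequence which begins with $x$ and continues over $E\cup\{\#\}$ leads $h$ from $\mu$ back to $\mu$.

Into the sequence fed to $h$, insert such a loop for each element of $D$ at the start of each rest, and for each entry ignored during a rest. The result is a text $T'$ of $L$, and the insertions do not alter the simulation.

The memory of $h$ is bounded on $T'$, so $\lambda$ is eventually constant. After that, each new phase is caused by an uncovered datum, and so its set $E$ meets an additional similarity class. This happens only finitely often. Thus $h'$ eventually rests forever, with some simulated memory $\mu$. This memory occurs infinitely often in the run of $h$ on $T'$, so its hypothesis is correct. Hence $h'$ learns $L$ and settles. By Section 2.1, it can be made iterative. ∎

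## 4. Conclusion and Future Work

For computable learners, a memory which stays bounded can always be made to converge. We have shown that this fails for automatic learners as soon as the alphabet has two letters. The separation needs only finite languages. The successful learner works in every hypothesis space and with memory no longer than its data, while the lower bound allows arbitrary hypothesis spaces and memory of any size. Over a unary alphabet, the equivalence survives.

Our family uses probes because some layouts leave no room for counters. It would be interesting to know whether the family without probes has an automatic learner with hypothesis-size memory, which would give a separation by graphs and keys alone. A further step is to find natural conditions, beyond a unary alphabet, under which the memory of an automatic learner can be made to settle.
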